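# A Short Proof of the Performance Guarantee for Incentivized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Gao, and Huang proposed a mechanism through which a principal pays selfish agents to pull bandit arms. Their main theorem bounds its regret, its fairness violation, and the principal's deficit, assuming IID rewards and costs in $[0,1]$ and agents who optimize slot by slot. This paper gives a short proof of that theorem for the same mechanism and step-size. The key observation is that an employed agent's payment is at least his cost and at most one minus his Lagrange multiplier. The multipliers are therefore bounded on every sample path, which removes the negative-drift and exponential-moment analysis of the original proof. A single estimation lemma then controls both regret and profit. Hoeffding's inequality is the only concentration tool. All three bounds are recovered, and for horizons $T\ge2$ the violation bound improves by a factor of at least $\sqrt N$, where $N$ is the number of agents.

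## I. Introduction

### A. Background and Motivation

In incentivized online learning (IOL) [1], a principal faces a stochastic bandit but must hire agents to pull the arms. The agents have private costs, and each should work in at most a prescribed fraction of the slots. The mechanism of [1] combines upper confidence bounds (UCB), Vickrey–Clarke–Groves (VCG) payments, and one Lagrange multiplier per agent.

Its main guarantee is Theorem 2 of [1], proved in Appendices B, D, and E of the technical report [2]. The hardest part of that proof is the control of the multipliers. The report shows that their Euclidean norm has bounded increments and a negative drift above a threshold. It then imports an exponential-moment lemma and converts the result back to an expected $\ell_1$-norm. Two more lemmas handle overestimated and underestimated rewards separately.

### B. Main Results and Key Contributions

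Under the assumptions of [1], recalled in Section III, the contributions are as follows.

- *Fairness from participation:* The payment inequality that makes agents willing to work also caps each multiplier at $1+\eta$, where $\eta$ is the step-size. This short induction replaces Lemmas 1 and 2 of [2] and the imported drift lemma.
- *One estimation lemma:* A single bound with an arbitrary comparator replaces Lemmas 3 and 4 of [2]. It gives the regret bound for one comparator and the profit bound for another.
- *Full strength:* The original bounds follow with their explicit constants (Corollary 1). In addition, each agent's overuse is at most $1+1/\eta$ on every sample path.

Section II discusses earlier work, Section III fixes the model, Section IV states the results, and Section V concludes. The appendices contain all proofs.

## II. Related Works

### A. Bandits with Long-Term Constraints

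The UCB rule goes back to Auer et al. [3]. Li et al. [4] combined it with virtual queues and the drift-plus-penalty method [5] to enforce minimum selection rates. The regret argument in [2] is of this type. We keep two of its standard ingredients, namely telescoping the squared multipliers and summing confidence widths. Our proof of truthfulness is the classical VCG argument [6], also used in [2].

### B. Deterministic Bounds on Multipliers

It is a known idea that a multiplier stays bounded because a large value shuts off the action that raises it. Neely used it for virtual queues [7]. Lu et al. [8, Proposition 2] proved a coordinatewise bound for online allocation with known revenues, which is the closest precedent for our fairness step. Wu et al. [9] recently gave a deterministic queue bound for bandit task assignment with capacity constraints.

We do not claim this idea as new, and we use none of these results as a black box. Our contribution is to derive such a bound from the IOL payment rule and to shorten the whole proof accordingly. We know of no proof of the IOL theorem other than [2].

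## III. System Model

### A. Environment and Agents

There are $K$ arms, $N$ agents, and $T$ slots. The reward vectors $\boldsymbol r^t\in[0,1]^K$ are IID with unknown mean $\bar{\boldsymbol r}$. The private cost matrices $\boldsymbol c^t\in[0,1]^{N\times K}$ are IID and independent of the rewards.

An assignment is a possibly empty matching between agents and arms. Let $\mathcal X\subseteq\{0,1\}^{N\times K}$ be the set of assignments. For $\boldsymbol x\in\mathcal X$, write

$$f_n(\boldsymbol x)=\sum_k x_{n,k},\qquad z_k(\boldsymbol x)=\sum_n x_{n,k},\qquad S(\boldsymbol x;\boldsymbol r,\boldsymbol c)=\sum_{n,k}(r_k-c_{n,k})x_{n,k}.$$

These are the indicator that agent $n$ is employed, the indicator that arm $k$ is pulled, and the social welfare. Agent $n$ has a utilization limit $\phi_n\in[0,1]$. We set

$$g_n(\boldsymbol x)=f_n(\boldsymbol x)-\phi_n,\qquad \Phi=\sum_n\phi_n,\qquad \phi_{\min}=\min_n\phi_n,\qquad \Theta=\min(K+\Phi,N).$$

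An agent's payoff is his payment minus his cost if he accepts the principal's proposal, and zero otherwise. As in [1], incentives are evaluated within each slot, and an agent accepts whenever the resulting payoff is non-negative.

### B. The Mechanism

The mechanism of [1] fixes $\eta>0$ and starts from $\boldsymbol\lambda^1=\boldsymbol 0$. Slot $t$ has four phases.

*1) Estimation:* Let $H_k^{t-1}$ count the pulls of arm $k$ before slot $t$, and let $\tilde r_k^{t-1}$ be their average reward. Set $\hat r_k^t=1$ if $H_k^{t-1}=0$, and otherwise

$$\hat r_k^t=\min\left(\tilde r_k^{t-1}+\sqrt{\frac{3\ln t}{2H_k^{t-1}}},\ 1\right).\tag{1}$$

*2) Assignment:* The agents submit bids $\hat{\boldsymbol c}^t\in[0,1]^{N\times K}$. With ties broken by any fixed rule, $\hat{\boldsymbol x}^t$ maximizes over $\mathcal X$ the Lagrangian

$$\mathcal L^t(\boldsymbol x)=S(\boldsymbol x;\hat{\boldsymbol r}^t,\hat{\boldsymbol c}^t)-\langle\boldsymbol\lambda^t,\boldsymbol g(\boldsymbol x)\rangle.\tag{2}$$

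*3) Payment:* Let $\mathcal L^t_{-n}(\boldsymbol x)$ be the value of $\mathcal L^t$ at $\boldsymbol x$ with row $n$ set to zero, and let $\mathcal L^{t,\star}_{-n}$ be its maximum over $\mathcal X$. Agent $n$ is offered

$$\hat y_n^t=\sum_k(\hat r_k^t-\lambda_n^t)\hat x^t_{n,k}-\left[\mathcal L^{t,\star}_{-n}-\mathcal L^t_{-n}(\hat{\boldsymbol x}^t)\right].\tag{3}$$

*4) Update:* The rewards of the pulled arms are observed, and

$$\lambda_n^{t+1}=\left(\lambda_n^t+\eta\, g_n(\hat{\boldsymbol x}^t)\right)^+.\tag{4}$$

### C. Performance Measures

A policy $\boldsymbol x(\cdot)$ maps cost matrices to assignments. It is *feasible* if $\mathbb E[g_n(\boldsymbol x(\boldsymbol c))]\le0$ for all $n$. Let $S^*$ be the supremum of $\mathbb E[S(\boldsymbol x(\boldsymbol c);\bar{\boldsymbol r},\boldsymbol c)]$ over feasible policies. When all proposals are accepted, the three measures of [1] are

$$\begin{aligned}
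\mathtt{Vio}(T)&=\sum_n\mathbb E\Big[\Big(\sum_{t=1}^T g_n(\hat{\boldsymbol x}^t)\Big)^+\Big],\\
\mathtt{Reg}(T)&=TS^*-\sum_{t=1}^T\mathbb E\big[S(\hat{\boldsymbol x}^t;\boldsymbol r^t,\boldsymbol c^t)\big],\\
\mathtt{Pro}(T)&=\sum_{t=1}^T\mathbb E\Big[\langle\boldsymbol r^t,\boldsymbol z(\hat{\boldsymbol x}^t)\rangle-\sum_n\hat y_n^t\Big].
\end{aligned}$$

Since $\hat{\boldsymbol x}^t$ is independent of $\boldsymbol r^t$, we may replace $\boldsymbol r^t$ by $\bar{\boldsymbol r}$ in the last two formulas.

## IV. Performance Analysis

### A. Instantaneous Performance

We first record Theorem 1 of [1] together with the inequality that drives our proof.

**Theorem 1.** *For every slot $t$, agent $n$, and bid profile,*

$$\sum_k\hat c^t_{n,k}\hat x^t_{n,k}\ \le\ \hat y_n^t\ \le\ \sum_k(\hat r_k^t-\lambda_n^t)\hat x^t_{n,k}.\tag{5}$$

*Within each slot, truthful bidding is a dominant strategy, and a truthful agent accepts the proposal.*

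From now on, as in [1], the agents bid truthfully and hence accept.

### B. Cumulative Performance

**Theorem 2.** *In the model of Section III, let $T\ge1$ and $\eta>0$, and put*

$$\Gamma=2K+2\sqrt{6K\,[\Phi T+\mathtt{Vio}(T)]\ln T}.$$

*Then $\sum_{t=1}^Tg_n(\hat{\boldsymbol x}^t)\le1+1/\eta$ for every agent on every sample path, and*

$$\mathtt{Vio}(T)\le N+\frac N\eta,\qquad \mathtt{Reg}(T)\le\Gamma+\frac{\eta\Theta T}{2},\qquad \mathtt{Pro}(T)\ge-\Gamma.\tag{6}$$

Substituting the step-size of [2] gives the main theorem of [1]. We state it in the explicit form of (44), (53), and (55) in [2].

**Corollary 1.** *Suppose in addition that $0<\delta<\phi_{\min}$, and let*

$$\eta=\frac{4K+2\sqrt{6K\Phi T\ln T}}{T\Theta},\qquad \Xi(\delta)=\frac{3\sqrt N\Theta^2}{\phi_{\min}-\delta}\ln\frac{2\Theta}{\phi_{\min}-\delta}+\frac{3\sqrt N\Theta}{2\delta}.\tag{7}$$

*Then*

$$\mathtt{Vio}(T)\le\Xi(\delta)+\frac{\Theta^2}{4\delta}\sqrt{\frac{NT}{K\Phi}},\tag{8a}$$

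$$\mathtt{Reg}(T)\le6K+3\sqrt{6K[\Phi T+\mathtt{Vio}(T)]\ln T},\tag{8b}$$

$$\mathtt{Pro}(T)\ge-\frac{5K}2-2\sqrt{6K[\Phi T+\mathtt{Vio}(T)]\ln T}.\tag{8c}$$

*Moreover, the additive terms $6K$ and $5K/2$ can be lowered to $4K$ and $2K$. For $T\ge2$, the right side of (8a) can be divided by $\sqrt N$.*

### C. Impact of the Crowd Size

Fix $K$ and $\alpha>0$, let $\phi_n=\alpha/N\le 1$, and take $\eta$ from (7). Since $\Phi=\alpha$ and $\Theta\le K+\alpha$, Theorem 2 gives $\mathtt{Vio}(T)=O(N\sqrt{T/\ln T})$. Hence for $N=O(\sqrt T)$ the violation is $o(T)$, while the regret and the deficit are $O(\sqrt{T\ln T})$. By comparison, for $N$ of order $T^\beta$, the violation bound (65) in [2] is sub-linear only when $\beta<1/3$.

Theorem 3 of [1] concerns a different welfare benchmark, and we do not revisit it.

## V. Conclusion

In the IOL mechanism, an agent whose multiplier exceeds one cannot be paid enough to work. This fact enforces fairness on every sample path. The regret and profit guarantees then need only one telescoping sum and one concentration estimate.

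## Appendix A

**Proof of Theorem 1.** We drop the index $t$. Setting a row to zero keeps an assignment in $\mathcal X$, so

$$\mathcal L_{-n}(\hat{\boldsymbol x})\le\mathcal L^\star_{-n}\le\mathcal L(\hat{\boldsymbol x}).$$

The first inequality and (3) give the upper bound in (5). The second gives the lower bound, because (2) and (3) imply

$$\hat y_n-\sum_k\hat c_{n,k}\hat x_{n,k}=\mathcal L(\hat{\boldsymbol x})-\mathcal L^\star_{-n}.$$

By the same identity, agent $n$'s true payoff from accepting is $\mathcal L'(\hat{\boldsymbol x})-\mathcal L^\star_{-n}$, where $\mathcal L'$ is (2) with his bid replaced by his true cost. His bid does not affect $\mathcal L^\star_{-n}$, and a truthful bid makes $\hat{\boldsymbol x}$ maximize $\mathcal L'$. Truthful bidding is therefore optimal, and by (5) it yields a non-negative payoff. $\square$

## Appendix B

**Proof of Theorem 2.** The three steps treat violation, regret, and profit in turn. The last two use Lemma 1 in Appendix D.

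**Step I (violation).** If agent $n$ is employed in slot $t$, then (5) gives $0\le\hat y_n^t\le1-\lambda_n^t$. Thus $\lambda_n^t\le1$, and (4) gives $\lambda_n^{t+1}\le1+\eta$. If he is not employed, then $\lambda_n^{t+1}\le\lambda_n^t$. By induction, $\lambda_n^t\le1+\eta$ for all $t$.

The update (4) also gives $\eta g_n(\hat{\boldsymbol x}^t)\le\lambda_n^{t+1}-\lambda_n^t$. Hence

$$\sum_{t=1}^Tg_n(\hat{\boldsymbol x}^t)\le\frac{\lambda_n^{T+1}}\eta\le1+\frac1\eta,$$

and therefore $\mathtt{Vio}(T)\le N+N/\eta$.

**Step II (regret).** Fix a feasible policy and put $\tilde{\boldsymbol x}^t=\boldsymbol x(\boldsymbol c^t)$. With truthful bids, the inequality $\mathcal L^t(\tilde{\boldsymbol x}^t)\le\mathcal L^t(\hat{\boldsymbol x}^t)$ rearranges to

$$\begin{aligned}
S(\tilde{\boldsymbol x}^t;\bar{\boldsymbol r},\boldsymbol c^t)-S(\hat{\boldsymbol x}^t;\bar{\boldsymbol r},\boldsymbol c^t)\le{}&\big\langle\hat{\boldsymbol r}^t-\bar{\boldsymbol r},\ \boldsymbol z(\hat{\boldsymbol x}^t)-\boldsymbol z(\tilde{\boldsymbol x}^t)\big\rangle\\
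&+\langle\boldsymbol\lambda^t,\boldsymbol g(\tilde{\boldsymbol x}^t)\rangle-\langle\boldsymbol\lambda^t,\boldsymbol g(\hat{\boldsymbol x}^t)\rangle.
\end{aligned}\tag{9}$$

Sum over $t$ and take expectations. The three terms on the right are bounded as follows.

- The first contributes at most $\Gamma$, by Lemma 1 with $\boldsymbol u^t=\boldsymbol z(\tilde{\boldsymbol x}^t)$.
- The second contributes at most $0$, because $\boldsymbol\lambda^t\ge\boldsymbol0$ is independent of $\boldsymbol c^t$ and the policy is feasible.
- The third contributes at most $\eta\Theta T/2$. Indeed, $g_n^2\le\min(1,f_n+\phi_n)$ and $\sum_nf_n\le K$, so $\|\boldsymbol g\|_2^2\le\Theta$. Squaring (4) then gives
$$-\langle\boldsymbol\lambda^t,\boldsymbol g(\hat{\boldsymbol x}^t)\rangle\le\frac{\|\boldsymbol\lambda^t\|_2^2-\|\boldsymbol\lambda^{t+1}\|_2^2}{2\eta}+\frac{\eta\Theta}2,$$
which telescopes from $\boldsymbol\lambda^1=\boldsymbol0$.

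Taking the supremum over feasible policies yields $\mathtt{Reg}(T)\le\Gamma+\eta\Theta T/2$.

**Step III (profit).** By (5), the total payment in slot $t$ is at most $\langle\hat{\boldsymbol r}^t,\boldsymbol z(\hat{\boldsymbol x}^t)\rangle$. Lemma 1 with $\boldsymbol u^t=\boldsymbol0$ gives

$$-\mathtt{Pro}(T)\le\mathbb E\sum_{t=1}^T\big\langle\hat{\boldsymbol r}^t-\bar{\boldsymbol r},\ \boldsymbol z(\hat{\boldsymbol x}^t)\big\rangle\le\Gamma.\qquad\square$$

## Appendix C

**Proof of Corollary 1.** For the step-size (7), we have $\eta\Theta T/2=2K+\sqrt{6K\Phi T\ln T}$. So (6) gives (8b) and (8c) with additive terms $4K$ and $2K$.

For (8a), note that $N\delta<\Phi\le\Theta$. The logarithm in $\Xi(\delta)$ is therefore positive, and

$$N\le\frac\Theta\delta\le\frac{\Xi(\delta)}{\sqrt N}.$$

This settles $T=1$, since $\mathtt{Vio}(1)\le N$. For $T\ge2$ we have $6\ln T\ge4$, so

$$\frac N\eta\le\frac\Theta\delta\cdot\frac{T\Theta}{4\sqrt{K\Phi T}}=\frac1{\sqrt N}\cdot\frac{\Theta^2}{4\delta}\sqrt{\frac{NT}{K\Phi}}.$$

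Adding the two displays bounds $N+N/\eta$ by the right side of (8a) divided by $\sqrt N$. $\square$

## Appendix D: Lemma 1

We use Hoeffding's inequality [10] in the following form. The average of $h$ IID $[0,1]$-valued variables differs from their mean by more than $\epsilon$ with probability at most $2\mathrm e^{-2h\epsilon^2}$.

**Lemma 1.** *Write $z_k^t=z_k(\hat{\boldsymbol x}^t)$. For any random variables $u_k^t\in[0,1]$,*

$$\mathbb E\sum_{t=1}^T\sum_{k=1}^K(\hat r_k^t-\bar r_k)(z_k^t-u_k^t)\le\Gamma.$$

**Proof of Lemma 1.** Let $\mu_{k,h}$ be the average of the first $h$ observations of arm $k$, where we imagine that every arm is pulled in every slot after $T$. These observations are IID with mean $\bar r_k$, because each pull is decided before the reward of that slot is drawn.

Call the pair $(t,k)$ *bad* if

$$|\mu_{k,h}-\bar r_k|>\sqrt{\frac{3\ln t}{2h}}\quad\text{for some }1\le h\le t-1.$$

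No pair with $t=1$ is bad. For $t\ge2$, Hoeffding's inequality and a union bound show that $(t,k)$ is bad with probability at most $2(t-1)/t^3\le2/(t(t+1))$. These bounds sum to $1$ over $t\ge2$. Each summand in the lemma is at most $1$, so the bad pairs contribute at most $K$ in expectation.

If $(t,k)$ is not bad, then (1) gives

$$0\le\hat r_k^t-\bar r_k\le b(H_k^{t-1}),\qquad\text{where } b(0)=1\text{ and } b(h)=\sqrt{6\ln T/h}\text{ for }h\ge1.$$

The summand is then at most $b(H_k^{t-1})z_k^t$. Each pull increases the counter by one, and $\sum_{h=1}^Hh^{-1/2}\le2\sqrt H$. So these pairs contribute, for arm $k$, at most

$$\sum_{h=0}^{H_k^T-1}b(h)\le1+2\sqrt{6H_k^T\ln T}.$$

Finally, counting pulls by arm and by agent gives $\sum_kH_k^T=\Phi T+\sum_n\sum_tg_n(\hat{\boldsymbol x}^t)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_k\sqrt{H_k^T}\le\sqrt{K\,\mathbb E\sum_kH_k^T}\le\sqrt{K[\Phi T+\mathtt{Vio}(T)]}.$$

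The total is at most $K+K+2\sqrt{6K[\Phi T+\mathtt{Vio}(T)]\ln T}=\Gamma$. $\square$

## References

[1] Z. Wang, L. Gao, and J. Huang, "Socially-optimal mechanism design for incentivized online learning," arXiv:2112.14338.

[2] Z. Wang, L. Gao, and J. Huang, online technical report for "Incentivized online learning mechanism design," containing the proofs for [1].

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[4] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *Proc. IEEE INFOCOM*, 2019; arXiv:1901.04891.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, pp. 617–631, 1973.

[7] M. J. Neely, "Dynamic optimization and learning for renewal systems," arXiv:1011.5942, 2010.

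[8] H. Lu, S. Balseiro, and V. Mirrokni, "Dual mirror descent for online allocation problems," arXiv:2002.10421, 2020.

[9] S. Wu, S. Kher, and P. Smyth, "Learning to assign prediction tasks to agents with capacity constraints," arXiv:2605.27999, 2026.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
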